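# A Short Proof of Descent and Convergence for Convex and Semi-Nonnegative Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Li and Jordan compute Semi-NMF and Convex-NMF by multiplicative updates. Their main result is that these updates never increase the residual and lead to KKT fixed points. We give a short proof of this result. The arithmetic–geometric mean inequality, applied term by term to the change in the residual, shows that each step gains at least an explicit sum of squares. One calculation covers all three multiplicative updates, and no auxiliary function has to be differentiated or minimized. The same sum of squares yields the KKT condition. We also use it to prove that the iterates for one factor have a limit when the other factor is fixed, a step that the original argument does not establish. No rank or boundedness assumption is needed.

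**Index Terms**

Nonnegative Matrix Factorization, Multiplicative Updates, Convergence

## I. Introduction

Multiplicative updates are among the most widely used tools for fitting models with nonnegative parameters. They owe much of their popularity to the work of Lee and Seung on nonnegative matrix factorization (NMF) [1]. Ding, Li and Jordan [2] carried the method over to data of mixed sign by introducing Semi-NMF and Convex-NMF. The main result of their paper, stated there as Theorem 1 for Semi-NMF and Theorem 6 for Convex-NMF, is that the resulting updates are monotone and lead to Karush–Kuhn–Tucker (KKT) fixed points.

Results of this kind are usually proved with an auxiliary function: one builds an upper bound on the objective and shows that the update minimizes it. This is the method of [1] and [2]. It is also used for other updates in nonnegative quadratic programming [3], [4] and in recent work on tensor models [5]. The most economical version that we know for mixed signs is that of Lange and Zhou [6]. They bound positive monomials by the arithmetic–geometric mean (AM–GM) inequality, bound negative monomials by logarithms, and minimize the result. It is well known that lowering the bound is enough. Févotte and Idier [7] exploit this for nonnegative data, and note that their results do not cover the mixed-sign setting of [2].

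Convergence of the iterates is a separate question from monotonicity [8]. It is classical for least squares with nonnegative data [9]. Chen and So [10] recently proved it for bounded sequences generated by the entropic Bregman gradient method, which is a different multiplicative scheme.

Our aim is to prove the theorems of [2] by direct substitution. We keep the usual bound on the positive terms and bound the negative terms by reciprocals instead of logarithms. At the square-root update, the two bounds add up to the negative of a perfect square in each coordinate. Monotonicity and the KKT condition can both be read off from these squares.

Section II puts the two factorizations in a common form. Section III states the theorems and gives the short argument, which replaces Propositions 2–5, 7 and 8 of [2]. Section IV proves that the limit of the iterates exists. Section V compares the proof with earlier ones, and Section VI concludes.

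## II. Semi-NMF and Convex-NMF

Let $X=(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb R^{m\times n}$ be arbitrary and put $K=X^TX$. Inequalities between matrices are entrywise, and norms are Euclidean or Frobenius. We write $M^\pm=(|M|\pm M)/2$ for the entrywise positive and negative parts of $M$, and $M^\dagger$ for its pseudoinverse.

### A. The two factorizations

Semi-NMF minimizes $\|X-FG^T\|^2$ over $F\in\mathbb R^{m\times r}$ and $G\in\mathbb R_+^{n\times r}$. Convex-NMF requires in addition that $F=XW$ with $W\in\mathbb R_+^{n\times r}$, so that its residual is $\|X-XWG^T\|^2$.

### B. A common form

Fix one factor, and list the entries of the other, nonnegative, factor $H$ as a vector $\mathbf h\in\mathbb R_+^d$. The residual becomes

$$J(\mathbf h)=\|A\mathbf h-\mathbf c\|^2=\mathbf h^T(P-N)\mathbf h+2(\mathbf a-\mathbf b)^T\mathbf h+\|\mathbf c\|^2, \tag{1}$$

where $\mathbf c$ lists the entries of $X$ and $A\mathbf h$ lists those of its approximation. Expanding the square gives the following choices.

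| Problem | $H$ | $P\mathbf h$ | $N\mathbf h$ | $\mathbf a$ | $\mathbf b$ |
|---|---|---|---|---|---|
| Semi-NMF | $G$ | $H(F^TF)^+$ | $H(F^TF)^-$ | $(X^TF)^-$ | $(X^TF)^+$ |
| Convex-NMF | $G$ | $HW^TK^+W$ | $HW^TK^-W$ | $K^-W$ | $K^+W$ |
| Convex-NMF | $W$ | $K^+HG^TG$ | $K^-HG^TG$ | $K^-G$ | $K^+G$ |

Each linear map in the table has the form $H\mapsto LHM$ with $L$ and $M$ symmetric and nonnegative. Its matrix has entry $L_{ij}M_{k\ell}$ in position $(ik,j\ell)$. Thus $P$ and $N$ are symmetric, and $P,N,\mathbf a,\mathbf b\ge0$. Put

$$\mathbf p=P\mathbf h+\mathbf a,\qquad \mathbf q=N\mathbf h+\mathbf b,\qquad \mathbf g=\mathbf p-\mathbf q=\tfrac12\nabla J(\mathbf h). \tag{2}$$

The KKT conditions at a point $\mathbf h\ge0$ are

$$h_ig_i=0\ \text{ for all } i,\qquad \mathbf g\ge0. \tag{3}$$

As in [2], we call $\mathbf h$ a *KKT fixed point* if it satisfies the first condition. If it satisfies both, it is a global minimizer of $J$ on $\mathbb R^d_+$, because $J$ is convex.

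### C. An illustration

Take $X=(1,\,-1)$ and $G=(1,\,1)^T$ in Convex-NMF. Then

$$J(W)=2+2(w_1-w_2)^2,\qquad \mathbf p=\begin{pmatrix}2w_1+1\\2w_2+1\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}2w_2+1\\2w_1+1\end{pmatrix}.$$

The minimizers form a ray, so a sequence with decreasing residual need not converge or even be bounded. The same happens for all centered data, since adding a constant to a column of $W$ then leaves $XW$ unchanged. This is why the existence of a limit needs its own argument.

## III. Algorithms and analysis

We recall the algorithms of [2], state their guarantees, and then analyze them together. Throughout, a multiplicative update leaves unchanged any entry that is zero or whose ratio is $0/0$.

### A. Algorithm for Semi-NMF

(S0) Choose $G\ge0$. The initialization in [2] is strictly positive.

(S1) With $G$ fixed, set

$$F=XG(G^TG)^\dagger. \tag{4}$$

(S2) With $F$ fixed, set

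$$G_{ik}\leftarrow G_{ik}\sqrt{\frac{(X^TF)^+_{ik}+[G(F^TF)^-]_{ik}}{(X^TF)^-_{ik}+[G(F^TF)^+]_{ik}}}. \tag{5}$$

Steps (S1) and (S2) alternate. The following statement contains Theorem 1 and Proposition 2 of [2].

**Theorem 1:** (A) For fixed $F$, Eq. (5) does not increase $\|X-FG^T\|^2$. (B) For fixed $G$, Eq. (4) minimizes this residual over $F$. (C) For fixed $F$, the iterates of Eq. (5) converge to a KKT fixed point. If the initial $G$ is strictly positive, the limit minimizes the residual over all $G\ge0$.

**Proof.** We begin with (B). Every row of $FG^T$ lies in the column space of $G$, and $\Pi=G(G^TG)^\dagger G^T$ is the orthogonal projector onto that space. Eq. (4) gives $FG^T=X\Pi$, which is therefore optimal row by row. Part (A) is Proposition 3 below, and part (C) follows from Propositions 4 and 5. □

### B. Algorithm for Convex-NMF

(C0) Choose $W,G\ge0$. The initializations in [2] are again strictly positive.

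(C1) With $W$ fixed, set

$$G_{ik}\leftarrow G_{ik}\sqrt{\frac{[K^+W]_{ik}+[GW^TK^-W]_{ik}}{[K^-W]_{ik}+[GW^TK^+W]_{ik}}}. \tag{6}$$

(C2) With $G$ fixed, set

$$W_{ik}\leftarrow W_{ik}\sqrt{\frac{[K^+G]_{ik}+[K^-WG^TG]_{ik}}{[K^-G]_{ik}+[K^+WG^TG]_{ik}}}. \tag{7}$$

Steps (C1) and (C2) alternate. The following statement contains Theorem 6 of [2].

**Theorem 2:** Fix $G$. (A) Eq. (7) does not increase $\|X-XWG^T\|^2$. (B) Its iterates converge to a KKT fixed point. If the initial $W$ is strictly positive, the limit minimizes the residual over all $W\ge0$. The corresponding statements hold for Eq. (6) with $W$ fixed.

**Proof.** Part (A) is Proposition 3, and part (B) follows from Propositions 4 and 5. □

### C. The common update

By the table in Section II-B, each of Eqs. (5), (6) and (7) is the map $\mathbf h\mapsto\mathbf h'$ given by

$$h_i'=h_iu_i,\qquad u_i=\sqrt{q_i/p_i}. \tag{8}$$

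We may assume that $P$ has a positive diagonal. In the three cases, its diagonal entry for $H_{ik}$ is

$$\|F_{\cdot k}\|^2,\qquad (W^TK^+W)_{kk}\ge\sum_jW_{jk}^2\|\mathbf x_j\|^2,\qquad \|\mathbf x_i\|^2\|G_{\cdot k}\|^2.$$

If this entry vanishes, so do the corresponding rows of $P,N,\mathbf a,\mathbf b$. That variable affects nothing and never moves, so we omit it. Consequently $p_i\ge P_{ii}h_i>0$ whenever $h_i>0$.

**Proposition 3:** For every $\mathbf h\ge0$,

$$J(\mathbf h)-J(\mathbf h')\ \ge\ D(\mathbf h):=\sum_ih_i\left(\sqrt{p_i}-\sqrt{q_i}\right)^2. \tag{9}$$

**Proof.** For $u,v>0$, the AM–GM inequality gives $uv+1/u+1/v\ge3$ and $2uv\le u^2+v^2$. Equivalently,

$$\Big(1-\frac1u\Big)+\Big(1-\frac1v\Big)\ \le\ uv-1\ \le\ \frac{u^2-1}2+\frac{v^2-1}2. \tag{10}$$

Sum only over indices with $h_i>0$, and suppose first that $\mathbf q>0$. Apply the upper bound to the terms in $P$ and $\mathbf a$, and the lower bound to those in $N$ and $\mathbf b$, taking $v=1$ in the linear terms. Since $P$ and $N$ are symmetric,

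$$\begin{aligned}
J(\mathbf h')-J(\mathbf h)&=\sum_{i,j}(P_{ij}-N_{ij})h_ih_j(u_iu_j-1)+2\sum_i(a_i-b_i)h_i(u_i-1)\\
&\le\sum_ih_i\left[p_i(u_i^2-1)-2q_i(1-1/u_i)\right]\\
&=\sum_ih_i\left[-p_i-q_i+2\sqrt{p_iq_i}\right]=-D(\mathbf h).
\end{aligned}$$

If some $q_i=0$, add $\varepsilon>0$ to every entry of both $\mathbf a$ and $\mathbf b$, which leaves $J$ unchanged, and let $\varepsilon\to0$. □

This completes the proof of monotonicity for all three updates. Now let $\mathbf h^{(t)}$ denote the iterates of Eq. (8).

**Proposition 4:** If $\mathbf h^{(t)}\to\mathbf h^*$, then $\mathbf h^*$ is a KKT fixed point and is left unchanged by Eq. (8). If also $\mathbf h^{(0)}>0$, then $\mathbf h^*$ satisfies both conditions in Eq. (3).

**Proof.** Passing to the limit in Eq. (9) gives $D(\mathbf h^*)=0$. Hence, for each $i$, either $h_i^*=0$ or $p_i^*=q_i^*$. This is the first claim.

For the second we use a standard sign argument (cf. [8]). Suppose that $g_i^*<0$. Then $h_i^*=0$, and $q_i>p_i$ at all late steps. Zero entries of $\mathbf h$ stay zero, so if $q_i=(N\mathbf h+\mathbf b)_i$ vanished at one step, it would vanish at all later steps. Thus $q_i$, and with it $h_i$, is positive at every step. But then $h_i^{(t)}$ is positive and eventually increasing, which contradicts $h_i^*=0$. □

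## IV. Convergence of the iterates

Propositions 3 and 4 already give everything that the arguments of [2] establish about the multiplicative updates in these two theorems. Theorem 6 of [2] also asserts that the iterates converge, which is inferred there from the monotonicity of the residual. To obtain the theorem as stated, we prove this assertion.

The argument follows Łojasiewicz's telescoping method, in the discrete form used in [11]. The gradient inequality that the method needs is Lemma 6 below, which we prove by linear algebra. It weights $g_i$ by $\sqrt{h_i}$, as does the scaled Kurdyka–Łojasiewicz inequality of [10]. The use of finitely many critical values, and the splitting of coordinates by size, are ideas from error-bound analyses of quadratic programs [12], [13].

**Proposition 5:** For every $\mathbf h^{(0)}\ge0$, the sequence $\mathbf h^{(t)}$ converges.

**Proof.** By Proposition 3, $J_t=J(\mathbf h^{(t)})$ decreases to a limit $J_\infty\ge0$. Put

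$$e_t=J_t-J_\infty,\qquad \eta_t=e_t^{1/4}-e_{t+1}^{1/4},\qquad D_t=D(\mathbf h^{(t)}),\qquad R_t=1+\|\mathbf h^{(t)}\|.$$

The $\eta_t$ are nonnegative and have a finite sum. Below, $C$ denotes constants independent of $t$.

For $h_i>0$, multiplying the $i$th term of $D$ by $h_i/p_i\le1/P_{ii}$ gives $(h_i'-h_i)^2$. Multiplying it instead by $(\sqrt{p_i}+\sqrt{q_i})^2\le C(1+\|\mathbf h\|)$ gives $h_ig_i^2$. Therefore

$$\|\mathbf h^{(t+1)}-\mathbf h^{(t)}\|\le C\sqrt{D_t},\qquad \max_i h_i^{(t)}\big(g_i^{(t)}\big)^2\le CR_tD_t. \tag{11}$$

For any fixed number $\lambda$, we have $e_t\le|J_t-\lambda|$ for all large $t$. Indeed, equality holds if $\lambda=J_\infty$, and otherwise the right side has a positive limit. Apply this to the finitely many numbers in Lemma 6. Together with Eq. (11), the lemma gives $e_t\le C(R_tD_t)^{2/3}$ for all large $t$. For such $t$, Eq. (9) yields

$$D_t\le e_t-e_{t+1}\le4e_t^{3/4}\eta_t\le C\sqrt{R_tD_t}\;\eta_t.$$

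Hence $\sqrt{D_t}\le C\sqrt{R_t}\,\eta_t$. Since $R_t\ge1$, Eq. (11) now gives

$$\|\mathbf h^{(t+1)}-\mathbf h^{(t)}\|\le CR_t\eta_t. \tag{12}$$

In particular $R_{t+1}\le R_t(1+C\eta_t)$, so $R_t$ is bounded. By Eq. (12) the step lengths then have a finite sum, and the sequence converges. □

**Lemma 6:** There are a finite set $\Lambda\subset\mathbb R$ and a constant $C$, depending only on $A$ and $\mathbf c$, such that for every $\mathbf h\ge0$,

$$\min_{\lambda\in\Lambda}|J(\mathbf h)-\lambda|\le C\Big(\max_ih_ig_i^2\Big)^{2/3}.$$

**Proof.** For $S\subseteq\{1,\dots,d\}$, let $A_S$ consist of the columns of $A$ indexed by $S$. Let $\lambda_S$ be the squared distance from $\mathbf c$ to their span, and let $\Lambda$ be the set of these numbers.

Given $\mathbf h$, define $\varepsilon\ge0$ by $\varepsilon^3=\max_ih_ig_i^2$, and take $S=\{i:h_i>\varepsilon\}$. Write $\mathbf h=\mathbf y+\mathbf z$, with $\mathbf y$ supported on $S$ and $\mathbf z$ supported off $S$. For $i\in S$ we have $|g_i|\le\varepsilon$. For $i\notin S$ we have $z_i\le\varepsilon$ and $z_i|g_i|=(z_i\cdot z_ig_i^2)^{1/2}\le\varepsilon^2$. Thus

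$$J(\mathbf y)-J(\mathbf h)=-2\mathbf z^T\mathbf g+\|A\mathbf z\|^2=O(\varepsilon^2),$$

$$\mathbf v:=A_S^T(A\mathbf y-\mathbf c)=(\mathbf g-A^TA\mathbf z)_S=O(\varepsilon).$$

By Pythagoras' theorem, $J(\mathbf y)-\lambda_S$ is the squared length of the projection of $A\mathbf y-\mathbf c$ onto the span of $A_S$. It is zero if $S$ is empty, and otherwise equals $\mathbf v^T(A_S^TA_S)^\dagger\mathbf v=O(\varepsilon^2)$. Hence $|J(\mathbf h)-\lambda_S|=O(\varepsilon^2)$. The implied constants depend only on $A$ and $S$, and there are finitely many sets $S$. □

## V. Additional remarks

### A. Relation to auxiliary functions

The monotonicity proof in [2] bounds four trace terms separately, one of them through a matrix inequality with its own proof. It assembles these bounds into an auxiliary function containing logarithms, computes its gradient and Hessian, and solves for its minimizer. A second auxiliary function is then introduced for $W$. In Proposition 3, Eq. (10) and one substitution replace all of these steps.

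The upper bound in Eq. (10) is the familiar one behind [1], [2] and [6]. The saving comes from the lower bound. It is weaker than the logarithmic bound of [2] and [6], since $1-1/u\le\log u$. Nor does the update minimize the resulting estimate, whose minimum lies at $u_i=(q_i/p_i)^{1/3}$. Its advantage is that the value at the square root is visibly nonpositive. This removes the minimization step that remains in [6], and it supplies the explicit gain $D$ used in Propositions 4 and 5.

### B. Kernel-NMF

Every positive semidefinite kernel matrix can be written as $X^TX$. The residual and the updates of Convex-NMF depend only on this product, so Theorem 2 also covers the Kernel-NMF of [2].

### C. Alternating the updates

Like Theorems 1 and 6 of [2], our theorems concern one factor at a time. They imply that the residual is nonincreasing along both alternating algorithms. Moreover, $D$ is jointly continuous in the two factors. If an alternating sequence converges, Eq. (9) therefore shows that its limit satisfies $h_ig_i=0$ for each nonnegative factor. We do not claim that the alternating sequence always converges, or that its limit is a local minimum of the joint problem.

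## VI. Conclusions

The three multiplicative updates of Semi-NMF and Convex-NMF are instances of one rule. A three-line calculation shows that this rule lowers the residual by at least $\sum_ih_i(\sqrt{p_i}-\sqrt{q_i})^2$, which gives the monotonicity and fixed-point statements of Ding, Li and Jordan. Together with an elementary least-squares estimate, the same inequality shows that the iterates for one factor always converge, and that from a positive start their limit is a global minimizer for that factor.
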